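# A Short Convergence Proof for Zeroth-Order Randomized Subspace Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order randomized subspace Newton (ZO-RSN) method of Berglund, Khirirat and Wang takes Newton steps in random subspaces using function values alone. Its complexity theorem was derived from Euclidean perturbation bounds for linear systems. This paper gives a shorter proof, based on completing a square and taking one inner product in the norm of the sketched Hessian. The finite-difference errors then enter only through their squares. We also find that the published constants are incorrect for some objectives with a large strong convexity parameter. We prove the theorem with those constants in a parameter range that is optimal up to absolute factors, and with one correction factor everywhere else.

***Index Terms*** — Zeroth-order optimization, randomized subspace Newton method, finite differences, iteration complexity.

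## 1. Introduction

When an objective is available only through its values, derivatives have to be estimated by finite differences. Curvature estimates help on ill-conditioned problems, but a full Hessian costs a number of queries that is quadratic in the dimension. Working in a small random subspace reduces this cost.

Karimireddy *et al.* [1] proved global linear convergence of Newton's method for functions with stable Hessians, allowing multiplicative Hessian errors. Gower *et al.* [2] extended the analysis of the exact method to random subspaces and obtained the randomized subspace Newton (RSN) method. Berglund *et al.* [3] then introduced its finite-difference version, ZO-RSN. Their argument for its complexity bound [3, Theorem 1] is the only one that we know. It uses third-order Taylor expansions, Geršgorin's theorem and a perturbation theorem for linear systems. It bounds the Euclidean norms of the exact step and of its sum and difference with the approximate step, and then needs an upper bound on the gradient to absorb the cross terms.

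Another line of work studies subspace methods whose subproblems are solved inexactly. Tappenden *et al.* [4] measure a step by its suboptimality in a quadratic model, split into a multiplicative and an additive part. Loizou and Richtárik [5] obtain bounds involving squared errors for inexact sketch-and-project methods. In both works, the inexactness is an assumption or comes from an inner solver.

In this paper, we apply that viewpoint to ZO-RSN. The model suboptimality of a ZO-RSN step is a single squared norm, and the standard energy estimate (testing a linear equation against its own solution) bounds it directly. The averaging argument of [2] then gives linear convergence. No cross terms arise, so we need neither the two matrix theorems nor the gradient upper bound. The proof uses no third derivatives and is given in full in Appendices A–C.

One qualification is unavoidable: [3, Theorem 1] is false as printed, even for a quadratic in one variable. Our Theorem 1 therefore carries a factor $\nu$ in two constants. This factor equals one if the strong convexity parameter is at most one, or if the target accuracy is small enough. Section 5 shows that it cannot be omitted in general.

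### 1.1. Notation

We write $g=\nabla f$ and $H=\nabla^2 f$. The symbol $\|\cdot\|_2$ denotes the Euclidean or spectral norm, and $\|v\|_M^2=v^TMv$ for $M\succ0$. The all-ones vector is $\mathbf 1$. Forward differences are denoted by $\Delta_yf(x)=f(x+y)-f(x)$.

## 2. Problem Formulation

The problem is
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x), \tag{1}
$$
where $f$ is twice differentiable and $\mu$-strongly convex, with minimum value $f^*$. Its gradient is $L_1$-Lipschitz and its Hessian is $L_2$-Lipschitz. In particular, $\mu I\preceq H(x)\preceq L_1I$. As in [2, 3], the rate is expressed through relative smoothness and convexity constants.

**Assumption 1.** *The constants $\hat L\ge\hat\mu>0$ satisfy, for all $x,h\in\mathbb R^n$,*
$$
\frac{\hat\mu}{2}\|h\|_{H(x)}^2\le f(x+h)-f(x)-g(x)^Th\le\frac{\hat L}{2}\|h\|_{H(x)}^2. \tag{2}
$$

Letting $h\to0$ in (2) shows that $\hat\mu\le1\le\hat L$.

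### 2.1. RSN Methods

At iteration $k$, a fresh sketching matrix $S_k=[s_{1,k},\dots,s_{m,k}]\in\mathbb R^{n\times m}$ is drawn from a distribution $\mathcal D$. Following [3], we assume throughout that
$$
S_k^TS_k=I\qquad\text{and}\qquad \mathbb E[S_kS_k^T]\succ0 .
$$
The RSN method with step-size $\gamma>0$ moves from $x_k$ to $x_k+\gamma S_k\lambda_k$, where
$$
A_k\lambda_k=-S_k^Tg(x_k),\qquad A_k:=S_k^TH(x_k)S_k\succeq\mu I. \tag{3}
$$
Our first lemma gives the cost of using another vector in place of $\lambda_k$.

**Lemma 1.** *If $\gamma\le1/\hat L$, then every $v\in\mathbb R^m$ satisfies*
$$
f(x_k+\gamma S_kv)\le f(x_k)-\frac\gamma2\|\lambda_k\|_{A_k}^2+\frac\gamma2\|v-\lambda_k\|_{A_k}^2 .
$$

## 3. Zeroth-Order RSN Methods

Given a difference parameter $\alpha>0$, the ZO-RSN method [3] forms
$$
[\tilde g_k]_i=\frac{\Delta_{\alpha s_{i,k}}f(x_k)}{\alpha},\qquad
[\tilde H_k]_{ij}=\frac{\Delta_{\alpha s_{i,k}}\Delta_{\alpha s_{j,k}}f(x_k)}{\alpha^2}
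$$
for $1\le i,j\le m$, and sets
$$
x_{k+1}=x_k+\gamma S_k\tilde\lambda_k,\qquad \tilde H_k\tilde\lambda_k=-\tilde g_k. \tag{4}
$$
We measure the gradient error and the relative Hessian error by
$$
a=\sqrt m\,L_1\alpha\qquad\text{and}\qquad b=B\alpha,\quad\text{where } B=\frac{10mL_2}{3\mu}.
$$
The condition $\alpha\le0.3\mu/(mL_2)$ of [3] says exactly that $b\le1$. It makes the step well defined and controls the last term in Lemma 1.

**Lemma 2.** *If $b\le1$, then $\tilde H_k\succ0$ and*
$$
\|\tilde\lambda_k-\lambda_k\|_{A_k}^2\le\frac{b^2}{2}\|\lambda_k\|_{A_k}^2+\frac{a^2}{\mu}.
$$

## 4. Theoretical Results

The two lemmas yield the complexity bound.

**Theorem 1.** *Let $G(x)=\mathbb E_{S\sim\mathcal D}[S(S^TH(x)S)^{-1}S^T]$ and*
$$
\rho=\inf_{x\in\mathbb R^n}\lambda_{\min}\big(H(x)^{1/2}G(x)H(x)^{1/2}\big).
$$
*Fix $\varepsilon>0$ and $\delta\in(0,1)$. Put $\nu=1$ if $\mu\le1$ or $\delta\varepsilon\le1/(2\mu^2)$, and $\nu=\mu$ otherwise. Define*
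$$
C_1=\nu\,\frac{\gamma(\sqrt mL_1+B)}{2\mu},\qquad
C_2=\nu\,\frac{\gamma L_1^2[m+\sqrt m(1+B)]}{2\mu^2},
$$
$$
C_3=\frac{\gamma L_1[\sqrt mL_1(1+B)+B(2+B)]}{2\mu^2}.
$$
*Suppose that $\gamma\le1/\hat L$, $\alpha\le0.3\mu/(mL_2)$,*
$$
\alpha C_1+\alpha^2C_3<\rho\hat\mu\gamma
\qquad\text{and}\qquad
\frac{\alpha(C_1+C_2\alpha)}{\rho\hat\mu\gamma-\alpha C_1-\alpha^2C_3}\le\delta\varepsilon. \tag{5}
$$
*Then the iterates (4) for Problem (1) satisfy $\mathbb E[f(x_k)-f^*]\le\varepsilon$ whenever*
$$
k\ge\left\lceil\log\left(\frac{f(x_0)-f^*}{(1-\delta)\varepsilon}\right)\Big/\log\left(\frac1{1-\rho\hat\mu\gamma+\alpha C_1+\alpha^2C_3}\right)\right\rceil. \tag{6}
$$

With $\nu=1$, this is the statement of [3, Theorem 1]. We read the symbol $L$ in the constant $C_1$ of that paper as $L_1$, in agreement with [3, Eq. (18)]. It cannot be a Lipschitz constant of $f$, since a strongly convex function on $\mathbb R^n$ has none. Every objective falls under the case $\nu=1$ if one uses $\min\{\mu,1\}$ as its strong convexity parameter.

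The proof passes through a recursion in which both error terms are of order $\alpha^2$. Using that recursion directly removes $C_1,C_2,C_3$ and $\nu$.

**Corollary 4.1.** *Let $\varepsilon>0$, $\delta\in(0,1)$, $\gamma\le1/\hat L$ and*
$$
\alpha\le\min\left\{\frac{0.3\mu}{mL_2},\ \frac1{L_1}\sqrt{\frac{\rho\hat\mu\mu\,\delta\varepsilon}{m}}\right\}.
$$
*Then $\mathbb E[f(x_k)-f^*]\le\varepsilon$ whenever*
$$
k\ge\frac{1}{(1-b^2/2)\rho\hat\mu\gamma}\log\left(\frac{f(x_0)-f^*}{(1-\delta)\varepsilon}\right).
$$

Condition (5) forces $\alpha=O(\varepsilon)$, whereas Corollary 4.1 permits $\alpha$ of order $\sqrt\varepsilon$. The same order appears for zeroth-order proximal Newton-type methods in [6, Theorem 3.7]. The coefficient of the logarithm is at most twice the coefficient $1/(\rho\hat\mu\gamma)$ for exact RSN.

## 5. Counterexamples

This section explains the factor $\nu$ and is not used in proving Theorem 1.

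Take $n=m=1$, $S_k=1$ and $f(x)=500x^2$. Valid parameters are
$$
\mu=L_1=1000,\qquad L_2=300,\qquad \hat\mu=\hat L=\gamma=\rho=1.
$$
The published constants are then $B=1$, $C_1=0.5005$, $C_2=1.5$ and $C_3=1.0015$. For $\alpha=0.1$, the left-hand sides of both inequalities in (5) are below $0.07$. All hypotheses of [3, Theorem 1] thus hold with $\varepsilon=1$ and $\delta=1/2$. However, $\tilde g_k=1000(x_k+\alpha/2)$ and $\tilde H_k=1000$. For every $k\ge1$ we get $x_k=-\alpha/2$, so $f(x_k)-f^*=1.25>\varepsilon$.

The published contraction factor can fail as well. This is how we prove the next result, which shows that the range where $\nu=1$ is optimal up to absolute constants, as a condition on $\mu$ and $\delta\varepsilon$.

**Proposition 5.1.** *There is an absolute constant $K_0$ with the following property. For every $\mu>K_0$ and $r\ge K_0/\mu^2$, Theorem 1 with $\nu$ replaced by $1$ fails on an instance with this $\mu$ and with $\delta\varepsilon=r$.*

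Two factors are lost in the calculation in [3]. Substituting its Eqs. (18) and (19) into its Eq. (16) produces the term $\gamma mL_1^3\alpha^2/(2\mu^2)$, while $C_2$ contains only $L_1^2$. Also, the factor $2L_1$ in its Eq. (22) is absent from the final recursion. One could restore these factors instead of introducing $\nu$. That version also follows from our recursion (9) below, for every $\mu$, because $L_1\ge\mu$ gives
$$
\frac{\gamma a^2}{2\mu}\le\frac{\gamma mL_1^3\alpha^2}{2\mu^2}
\qquad\text{and}\qquad
\frac{\gamma b^2}{2}\le2L_1\alpha^2C_3 .
$$

## 6. Conclusions

In the norm of the sketched Hessian, the cost of finite differences is one squared distance, and one inner product bounds it. This proves the ZO-RSN complexity theorem, with a necessary correction to its constants, without perturbation theory for linear systems. The same argument shows that a difference parameter of order $\sqrt\varepsilon$ suffices.

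## A. Proof of Lemma 1

We drop the index $k$ here and in Appendix B. By (2), (3) and $\hat L\gamma\le1$,
$$
f(x+\gamma Sv)-f(x)\le-\gamma\lambda^TAv+\frac\gamma2\|v\|_A^2
=\frac\gamma2\big(\|v-\lambda\|_A^2-\|\lambda\|_A^2\big).\qquad\square
$$

## B. Proof of Lemma 2

Let $e=\tilde g-S^Tg(x)$ and $E=\tilde H-A$. The fundamental theorem of calculus gives
$$
e_i=\int_0^1s_i^T\big[g(x+t\alpha s_i)-g(x)\big]\,dt,
$$
$$
E_{ij}=\int_0^1\!\!\int_0^1s_i^T\big[H(x+t\alpha s_i+u\alpha s_j)-H(x)\big]s_j\,dt\,du .
$$
The integrands are bounded in absolute value by $L_1\alpha t$ and $L_2\alpha(t+u)$, so $|e_i|\le L_1\alpha/2$ and $|E_{ij}|\le L_2\alpha$. Summing squares of entries gives
$$
\|e\|_2\le a/2,\qquad \|E\|_2\le mL_2\alpha=0.3\,b\mu. \tag{7}
$$
Since $A\succeq\mu I$ and $b\le1$, we have $\tilde H\succeq0.7A\succ0$.

The difference $d=\tilde\lambda-\lambda$ solves $\tilde Hd=-E\lambda-e$. Take the inner product with $d$, and use (7) and $\|\cdot\|_2\le\|\cdot\|_A/\sqrt\mu$:
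$$
0.7\|d\|_A^2\le d^T\tilde Hd\le\Big(0.3\,b\|\lambda\|_A+0.5\,\frac{a}{\sqrt\mu}\Big)\|d\|_A .
$$
If $d=0$, there is nothing to prove. Otherwise, cancel $\|d\|_A$, square, and apply the Cauchy–Schwarz inequality:
$$
0.49\|d\|_A^2\le(0.18+0.25)\Big(\frac{b^2}{2}\|\lambda\|_A^2+\frac{a^2}{\mu}\Big).
$$
The lemma follows because $0.43<0.49$. $\square$

## C. Proof of Theorem 1

Write $V_k=\mathbb E[f(x_k)-f^*]$ and $q=\rho\hat\mu\gamma$. The matrix $H^{1/2}GH^{1/2}$ is an average of orthogonal projections. Hence $\rho\le1$ and $q\le\gamma\le1$.

As in [2], we have
$$
\mathbb E\big[\|\lambda_k\|_{A_k}^2\,\big|\,x_k\big]
=g(x_k)^TG(x_k)g(x_k)
\ge\rho\|g(x_k)\|_{H(x_k)^{-1}}^2
\ge2\rho\hat\mu\,(f(x_k)-f^*). \tag{8}
$$
The three steps use (3), the definition of $\rho$, and minimization over $h$ of the lower bound on $f(x_k+h)$ in (2). Lemma 1 with $v=\tilde\lambda_k$ and Lemma 2 give
$$
f(x_{k+1})\le f(x_k)-\frac\gamma2\Big(1-\frac{b^2}2\Big)\|\lambda_k\|_{A_k}^2+\frac{\gamma a^2}{2\mu}.
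$$
Taking expectations and using (8), we obtain
$$
V_{k+1}\le\Big(1-q+\frac{qb^2}{2}\Big)V_k+\frac{\gamma a^2}{2\mu}. \tag{9}
$$

It remains to compare (9) with the stated constants. By definition,
$$
\alpha C_1=\frac{\nu\gamma(a+b)}{2\mu}\qquad\text{and}\qquad\alpha^2C_2\ge\frac{\nu\gamma a^2}{2\mu^2}.
$$

- If $\nu\ge\mu$, then $qb^2/2\le\gamma b/2\le\alpha C_1$ and $\gamma a^2/(2\mu)\le\alpha^2C_2$.
- If $\nu<\mu$, then $\nu=1<\mu$ and $\delta\varepsilon\le1/(2\mu^2)$. By (5), $\alpha C_1\le q\delta\varepsilon\le\gamma/(2\mu^2)$, so $a+b\le1/\mu<1$. Thus $b^2\le b/\mu$ and $a^2\le a$, and both $qb^2/2$ and $\gamma a^2/(2\mu)$ are at most $\alpha C_1$.

Put $\theta=1-q+\alpha C_1+\alpha^2C_3\in(0,1)$. In either case, (9) and (5) give
$$
V_{k+1}\le\theta V_k+\alpha C_1+\alpha^2C_2\le\theta V_k+(1-\theta)\delta\varepsilon .
$$
By induction, $V_k\le\theta^kV_0+\delta\varepsilon$, which is at most $\varepsilon$ under (6). $\square$

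## D. Proof of Corollary 4.1

Since $G(x)\succeq\mathbb E[SS^T]/L_1$ and $H(x)\succeq\mu I$, we have $\rho>0$. The derivation of (9) did not use (5). With $p=(1-b^2/2)q\in[q/2,1]$, iterating (9) gives
$$
V_k\le(1-p)^kV_0+\frac{\gamma a^2}{2\mu p}\le \exp(-pk)\,V_0+\frac{mL_1^2\alpha^2}{\rho\hat\mu\mu}.
$$
Under the hypotheses, the two terms are at most $(1-\delta)\varepsilon$ and $\delta\varepsilon$, respectively. $\square$

## E. Proof of Proposition 5.1

Fix a smooth function $\psi\ge0$ supported in $(1,3)$ with $\psi(2)=1$, and set $\phi(y)=\psi(\|y\|_2^2)$ on $\mathbb R^n$. Its Hessian is
$$
2\psi'(\|y\|_2^2)I+4\psi''(\|y\|_2^2)yy^T,
$$
which vanishes for $\|y\|_2^2\ge3$. Its norm and its Lipschitz constant are therefore bounded by some $K\ge1$ independent of $n$. Put
$$
K_0=20K^2,\qquad c=6K/\mu<0.3,\qquad \beta=K_0/\mu=10cK/3<1 .
$$

For large $n$, take $m=n$, $S_k=I$, $\alpha=1/n$ and $x_0=\mathbf 1$. With $\tau=cK/n$ and $M=\mu/(1-\tau)$, define
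$$
f(x)=M\left[\frac12\|x\|_2^2+\frac{c\alpha^2}{n}\,\phi\Big(\frac{x-x_0}{\alpha}\Big)\right].
$$
This function is $\mu$-strongly convex, with $f^*=f(0)=0$ and $f(x_0)=Mn/2$. We have $\rho=1$ and may take
$$
L_1=M(1+\tau),\qquad L_2=M\tau/\alpha,\qquad \gamma=\hat\mu=1/\hat L=\mu/L_1.
$$

We first check the hypotheses with $\nu=1$. As $n\to\infty$, we have $a\to0$, $b\to\beta$ and $\rho\hat\mu\gamma\to1$. Consequently,
$$
\alpha C_1\to\frac{\beta}{2\mu},\qquad\alpha^2C_2\to0,\qquad\alpha^2C_3\to\frac{\beta^2}{2\mu}.
$$
The claimed contraction factor $\theta=1-\rho\hat\mu\gamma+\alpha C_1+\alpha^2C_3$ thus tends to
$$
\frac{\beta+\beta^2}{2\mu}<\frac\beta\mu<\frac1{20}.
$$
The quotient in (5) has a limit smaller than $\beta/\mu\le r$. Choose $\varepsilon=\theta f(x_0)+r$ and $\delta=r/\varepsilon$. For large $n$, all hypotheses hold and the right-hand side of (6) equals $1$.

We now compute the first step. The bump $\phi((x-x_0)/\alpha)$ equals $1$ at the points $x_0+\alpha(s_i+s_j)$ with $i\ne j$, and vanishes at all other query points. Hence
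$$
\tilde g_0=M\Big(1+\frac\alpha2\Big)\mathbf 1,\qquad
\tilde H_0=M\Big[I+\frac cn(\mathbf 1\mathbf 1^T-I)\Big],\qquad
x_1=\Big(1-\frac{\gamma(1+\alpha/2)}{1+c-c/n}\Big)\mathbf 1 .
$$
Since $\phi\ge0$ and $f(x_0)\to\infty$,
$$
\liminf_{n\to\infty}\frac{f(x_1)}{f(x_0)}\ge\frac{c^2}{(1+c)^2}>\frac{36K^2}{1.69\,\mu^2}>\frac\beta\mu>\lim_{n\to\infty}\frac{\varepsilon}{f(x_0)} .
$$
Thus $f(x_1)-f^*>\varepsilon$ for large $n$, although $k=1$ satisfies (6). $\square$
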